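\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\uid}{u_{\text{id}}}
\newcommand{\nuc}{\nu_{\mathrm{com}}}
\newcommand{\nui}{\nu_{\mathrm{ind}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Limits on Linear Time-Invariant Regulation of Polynomial
Exogenous Signals for Stable Plants with Loss of Actuator Effectiveness}
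\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupled input filter of Cichella and Marconi keeps regulating polynomial
signals, in their scalar example, after the actuator has lost $55\%$ of its
effectiveness. We determine how far such a guarantee can be pushed by any
finite-dimensional linear time-invariant regulator that measures the state and
the error. The plant is stable, has $m$ linearly independent inputs, $p$
regulated errors and no transmission zero at the origin, and is known except
for its constant actuator effectiveness. If all actuators degrade by a common
factor, a single regulator for signals of degree $N$ can tolerate every loss
short of $100\%$ if and only if $N+1\le 2m/p$. If they degrade independently,
the threshold for $N+1$ is given by a greedy test on the Taylor coefficients
of the plant at the origin. It equals two whenever every actuator has a static
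effect on the error, but an actuator with no static effect can raise it. Above
either threshold $\nu^\star$, and under a fixed and sufficiently large
bandwidth bound, tolerating effectiveness down to $\eps$ costs an integrated
error transient of exact order $\eps^{-(N+1-\nu^\star)/2}$ as $\eps\to0$. The
decoupled architecture attains the thresholds and the exponents once its filter
is allowed to be a matrix satisfying weaker blocking conditions.
\end{abstract}

\section{Introduction}

By the internal model principle \cite{francis,davison}, robust rejection of
polynomial signals of degree $N$ takes $N+1$ integrators in each error channel.
Cichella and Marconi \cite{cm} recently showed how to smooth the input of such
a regulator without redesigning it. A filter that reproduces polynomials is
placed before the actuator, and a copy of the plant hides the filter from the
internal model. They give a small-gain condition for robustness. On a scalar
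plant they use it to certify regulation, with $N$ as large as $10$, under a
$55\%$ loss of actuator effectiveness. They list bounds on the error transient
and the optimization of the filter among their open questions.

This paper asks how close to $100\%$ the tolerated loss can be brought, by that
architecture or by any other linear time-invariant (LTI) one, and what must be
paid in the transient.

For one actuator, part of the answer is classical. The root locus leaves a pole
of multiplicity three or more at the origin partly through the right
half-plane, so a single loop with $N\ge2$ is only conditionally stable in the
sense of Bode \cite{bode}. Prescribed gain intervals in a single loop can be
treated by conformal mapping \cite{tannenbaum,kt}. For several actuators and
constant signals, stability under a common gain reduction is the integral
controllability of Morari \cite{morari}, and stability under independent
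reductions is studied by Campo and Morari \cite{campo}. For higher degrees,
G\"unde\c{s} and Kabuli parameterize all stabilizing controllers with the
required integrators \cite{gk}, and G\"unde\c{s} treats the complete failure of
either of two such controllers \cite{gundes}. Tests for the stability of a
given multivariable loop under all positive scalings are developed in
\cite{ringh}. We are not aware of earlier work that determines which degrees a
multi-input plant can regulate under all gain reductions, or the cost of
exceeding those degrees.

The single-loop limit $N\le1$ turns out not to hold for plants with spare
actuators and a measured state. Regulation forces the determinant of the
$m\times m$ input sensitivity matrix to vanish to order $p(N+1)$ at the origin.
Stability under all losses allows each eigenvalue of this matrix to vanish to
order at most two. Only $p$ singular values need to vanish, but all $m$
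eigenvalues can, so each actuator can support two integrators. When the losses
are independent, every principal submatrix is constrained as well, and the
answer depends on the plant in a finer way.

Our results concern stable plants with independent inputs, no zero at the
origin, and no uncertainty other than the effectiveness
(Assumption~\ref{asm:plant}). There are three of them.
\begin{itemize}
\item Under a common loss, one LTI regulator can tolerate every positive
effectiveness up to the nominal one if and only if $p(N+1)\le2m$
(Theorem~\ref{thm:threshold}).
\item Under independent losses, such a regulator exists if and only if the
actuators can be ordered so that the relations \eqref{eq:chain} hold with
$k=N+1$ (also Theorem~\ref{thm:threshold}). No number of actuators with nonzero
static gain allows $N=2$. One such actuator together with a proof-mass actuator
can allow $N=3$.
\item Above either threshold, and under a fixed and sufficiently large
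bandwidth bound, we find the least integrated error transient up to factors
independent of the tolerated loss (Theorem~\ref{thm:cost}). This cost is paid
even when the actuators are healthy.
\end{itemize}
The negative statements hold for regulators of every finite order. The positive
ones are realized in the architecture of \cite{cm}, with fixed LQR gains, by
choosing the filter.

Section~\ref{sec:problem} states the problem and defines the thresholds.
Section~\ref{sec:proposed} develops the filter design.
Sections~\ref{sec:all} and~\ref{sec:cost} prove the two theorems.
Section~\ref{sec:examples} works out examples, and
Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

We study the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+B\Lambda u+Pw,\qquad e=Cx+Qw,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $e\in\R^p$. The entries of $w$ are a basis of
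the polynomials in $t$ of degree at most $N$, and we write $\nu=N+1$. The
matrices $A,B,C$ are known. The coefficients $P,Q$ and the constant
effectiveness matrix $\Lambda$ are not. Let $G(s)=C(sI-A)^{-1}B$, with columns
$g_1,\dots,g_m$.

\begin{assum}\label{asm:plant}
$A$ is Hurwitz, $\operatorname{rank}B=m$, and $\operatorname{rank}G(0)=p$.
\end{assum}

The last condition is the usual non-resonance condition. The first is a real
restriction here, since a prestabilizing feedback would also pass through the
degraded actuators.

For $0<\eps\le1$ we consider \emph{common} and \emph{independent} losses,
\[
\cL_{\mathrm{com}}(\eps)=\{\lambda I_m:\ \eps\le\lambda\le1\},\qquad
\cL_{\mathrm{ind}}(\eps)=\{\diag(\lambda_1,\dots,\lambda_m):\ \eps\le\lambda_i\le1\}.
\]
A proper finite-dimensional LTI controller from $(x,e)$ to $u$ \emph{tolerates}
a set of matrices if, for each $\Lambda$ in the set, the closed-loop matrix is
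Hurwitz and $e(t)\to0$ for all $P$, $Q$ and initial states. It is a
\emph{regulator} if it tolerates $\{I_m\}$. It is \emph{unconditional} for a
class $\cL$ if it tolerates $\cL(\eps)$ for every $\eps>0$.

A transfer matrix is called stable if it is real rational and proper and has no
pole in $\re s\ge0$. The symbol $O(s^k)$ always refers to $s\to0$, and
$\|\cdot\|$ is the Euclidean or spectral norm.

Fix a regulator, set $\Lambda=I$ and $Q=0$, and replace $Pw$ by an input
disturbance $Bd$. The closed loop has the form $\dot\zeta=M\zeta+Ed$,
$u=H\zeta$. Put
\[
T(s)=-H(sI-M)^{-1}E,\qquad S(s)=I-T(s),
\]
so that $u=-Td$ and $e=GSd$. We call $S$ the \emph{sensitivity}. Since $d$ may
be any polynomial of degree $N$, regulation requires
\begin{equation}\label{eq:reg}
G(s)S(s)=O(s^{\nu}).
\end{equation}
A loss of effectiveness acts as the feedback $d=(\Lambda-I)u$ and multiplies
the characteristic polynomial by $\det(I+(\Lambda-I)T)$. The degraded loop is
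therefore Hurwitz if and only if
\begin{equation}\label{eq:stab}
\det\big(I-(I-\Lambda)T(s)\big)=\det\big(\Lambda+(I-\Lambda)S(s)\big)\ne0
\quad\text{for }\re s\ge0 .
\end{equation}

We now define the two thresholds. The first is
\[
\nuc=2m/p .
\]
The second, $\nui$, is the largest integer $k$ for which the actuators can be
numbered so that, for some real polynomials $c_{ij}$,
\begin{equation}\label{eq:chain}
s^2g_j(s)=\sum_{i<j}c_{ij}(s)\,g_i(s)+O(s^k),\qquad j=1,\dots,m .
\end{equation}

No search over orderings is needed. Work with Taylor series modulo $s^k$, and
let $\cM_k(\cI)$ be the real span of $\{s^lg_i:\ l\ge0,\ i\in\cI\}$. Starting
from $\cI=\emptyset$, repeatedly add to $\cI$ any $j\notin\cI$ with
$s^2g_j\in\cM_k(\cI)$. Because $\cM_k(\cI)$ grows with $\cI$, a numbering as in
\eqref{eq:chain} exists exactly when this procedure collects all actuators.
Each step adds at most two dimensions, and $\cM_k(\{1,\dots,m\})$ has dimension
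$pk$ because $G(0)$ has rank $p$. Since \eqref{eq:chain} is trivial for $k=2$,
\[
2\le\nui\le\nuc .
\]
If no column of $G(0)$ is zero, the relation for $j=1$ gives $\nui=2$.

Below, $(\cL,\nu^\star)$ stands for either $(\cL_{\mathrm{com}},\nuc)$ or
$(\cL_{\mathrm{ind}},\nui)$.

\section{Proposed approach}\label{sec:proposed}

All our regulators have the decoupled form introduced in \cite{cm}:
\begin{equation}\label{eq:arch}
\begin{aligned}
\dot\eta&=D\eta+\Upsilon(e-C\chi), &\qquad \dot\chi&=A\chi+B(u-\uid),\\
\uid&=K_x(x-\chi)+K_\eta\eta, & u(s)&=W(s)\,\uid(s).
\end{aligned}
\end{equation}
Here $(D,\Upsilon)$ consists of $p$ chains of $\nu$ integrators, and $W$ is a
stable, strictly proper $m\times m$ filter in a minimal realization. The
blocking conditions of \cite{cm} are $W-I=O(s^\nu)$. We impose them only in the
directions that affect the error:
\begin{equation}\label{eq:blocking}
G(s)\big(W(s)-I\big)=O(s^\nu).
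\end{equation}
The two versions coincide when $m=p$.

The gains are fixed once. Under Assumption~\ref{asm:plant}, the pair
\[
A_a=\begin{bmatrix}A&0\\ \Upsilon C&D\end{bmatrix},\qquad
B_a=\begin{bmatrix}B\\0\end{bmatrix}
\]
is stabilizable \cite{davison}. Let $\Sigma>0$ solve
$A_a^\top\Sigma+\Sigma A_a-\Sigma B_aB_a^\top\Sigma+I=0$, and set
$[K_x\ K_\eta]=-B_a^\top\Sigma$. The matrix $F=A_a-B_aB_a^\top\Sigma$ then
satisfies $F^\top\Sigma+\Sigma F\le-I$. With these gains, the filter alone can
assign the sensitivity.

\begin{lem}\label{lem:realize}
Let $S$ be a stable $m\times m$ matrix satisfying \eqref{eq:reg}, and suppose
that $s^2(I-S)$ is proper. Then there is a stable, strictly proper $W$
satisfying \eqref{eq:blocking} for which \eqref{eq:arch} is a regulator with
sensitivity $S$. This regulator tolerates every $\Lambda$ for which
\eqref{eq:stab} holds.
\end{lem}

\begin{proof}
Let $T_0(s)=B_a^\top\Sigma(sI-F)^{-1}B_a$. We recall why $T_0$ is invertible in
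$\re s\ge0$. If $T_0(s)v=0$ and $\xi=(sI-F)^{-1}B_av$, then
$\xi^*\Sigma(sI-F)\xi=(T_0(s)v)^*v=0$. The real part of the left-hand side is
at least $\|\xi\|^2/2$, so $\xi=0$ and hence $v=0$. Moreover,
$sT_0(s)\to B_a^\top\Sigma B_a>0$ at infinity. It follows that
\[
W=(I-S)\,T_0^{-1}
\]
is stable and strictly proper. The unfiltered law $u=K_xx+K_\eta\eta$, with
$\dot\eta=D\eta+\Upsilon e$, is a regulator with sensitivity $I-T_0$, so
$G(I-T_0)=O(s^\nu)$. Thus $G(W-I)=\big(G(I-T_0)-GS\big)T_0^{-1}=O(s^\nu)$.

For $\Lambda=I$, the closed loop is a cascade of three stable systems: the pair
$(x-\chi,\eta)$ with matrix $F$, the filter, and the copy $\chi$. In this
cascade $\uid=-T_0d$, so $u=-(I-S)d$ and the sensitivity is $S$.

Now let $\Lambda$ satisfy \eqref{eq:stab}. As in \cite{cm}, the closed loop
converges to a polynomial solution of degree at most $N$. Along that solution
each entry of $e-C\chi$ is the $\nu$th derivative of an entry of $\eta$, so it
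is zero. The signal $C\chi$ is the steady-state response of $G(W-I)$ to the
polynomial $\uid$, so it is zero by \eqref{eq:blocking}. Hence $e\to0$.
\end{proof}

It remains to choose $S$. We want all its eigenvalues to equal one scalar
function $\sigma$, which decides stability, while its off-diagonal part
supplies the additional zeros in \eqref{eq:reg}. Put
\[
z=\frac{s}{s+1},\qquad \beta=(1-z^\nu)^2 .
\]
Call a stable scalar $\theta\not\equiv0$ and a stable $m\times m$ matrix
$\Theta$ an \emph{admissible pair} if $\Theta-\theta I$ is nilpotent, in the
case of common losses, or strictly upper triangular for some numbering of the
actuators, in the case of independent losses.

\begin{lem}\label{lem:design}
Let $(\theta,\Theta)$ be admissible. Let $\sigma$ and $\sigma/\theta$ be stable,
with $s^2(1-\sigma)$ proper and $(\sigma/\theta)G\Theta=O(s^\nu)$. Then
\begin{equation}\label{eq:S}
S=(1-\beta)\sigma I+\beta\,\frac{\sigma}{\theta}\,\Theta
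 =\sigma I+\beta\,\frac{\sigma}{\theta}\,(\Theta-\theta I)
\end{equation}
is the sensitivity of a regulator \eqref{eq:arch}. This regulator tolerates
$\cL(\eps)$ if
\begin{equation}\label{eq:scalar}
\lambda+(1-\lambda)\sigma(s)\ne0\qquad\text{for }\re s\ge0,\ \eps\le\lambda\le1 .
\end{equation}
\end{lem}

\begin{proof}
Since $1-\beta=O(s^\nu)$, the first expression in \eqref{eq:S} gives
\eqref{eq:reg}. Since $s^2\beta$ is proper, the second shows that $s^2(I-S)$ is
proper. By admissibility, the determinant in \eqref{eq:stab} equals
$\prod_i(\lambda_i+(1-\lambda_i)\sigma)$. Now apply Lemma~\ref{lem:realize}.
\end{proof}

Our basic scalar function is
\begin{equation}\label{eq:sigma0}
\sigma_0(s)=\frac{s^2(s+3)}{(s+1)^3},\qquad
1-\sigma_0(s)=\frac{3s+1}{(s+1)^3},\qquad
\sigma_0'(s)=\frac{6s}{(s+1)^4}.
\end{equation}
It satisfies \eqref{eq:scalar} for every $\eps>0$, because the numerator
$s^3+3s^2+3\lambda s+\lambda$ of $\lambda+(1-\lambda)\sigma_0$ is Hurwitz for
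all $\lambda>0$.

For independent losses, an admissible pair comes directly from
\eqref{eq:chain} with $k=\nui$. Divide those relations by $(s+1)^2$, and replace
each coefficient by a polynomial $\tilde c_{ij}(z)$ that agrees with it up to
$O(s^k)$. Let $\Theta_{\mathrm{ind}}$ be upper triangular, with $z^2$ on the
diagonal and $-\tilde c_{ij}(z)$ above it. Then $(z^2,\Theta_{\mathrm{ind}})$
is admissible and
\begin{equation}\label{eq:Thetai}
G\,\Theta_{\mathrm{ind}}=O(s^{\nui}).
\end{equation}

For common losses we may also mix the actuators. Choose an invertible $V_0$
with $G(0)V_0=[I_p\ \ 0]$ and write $GV_0=[G_1\ \ G_2]$. Let $V_{12}$ be a
polynomial matrix in $z$ that agrees with $-G_1^{-1}G_2$ up to $O(s^\nu)$. Then
\begin{equation}\label{eq:V}
V=V_0\begin{bmatrix}I&V_{12}\\0&I\end{bmatrix}
\quad\text{satisfies}\quad GV=[\,G_1\ \ O(s^\nu)\,],
\end{equation}
and both $V$ and $V^{-1}$ are polynomials in $z$. We combine $V$ with the
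following special case of the theorem on triangular matrices with prescribed
invariant factors \cite{sa}, which is closely related to Rosenbrock's structure
theorem \cite{rosenbrock}.

\begin{lem}\label{lem:spread}
Let $\ell$ and $a_1,\dots,a_m$ be nonnegative integers with $\sum a_i=\ell m$.
There is a real polynomial matrix $\Psi(y)$ whose $i$th row is divisible by
$y^{a_i}$ and for which $\Psi(y)-y^\ell I$ is nilpotent.
\end{lem}

\begin{proof}
For $a\le\ell\le b$, the matrix
$\big[\begin{smallmatrix}y^\ell&y^a\\0&y^{a+b-\ell}\end{smallmatrix}\big]$
has Smith form $\diag(y^a,y^b)$. Apply this equivalence to a smallest and a
largest exponent in $\diag(y^{a_i})$, and repeat on the trailing diagonal block,
whose exponents sum to $\ell(m-1)$. This gives unimodular $U_1,U_2$ such that
$U_1\diag(y^{a_i})U_2$ is upper triangular with every diagonal entry equal to
$y^\ell$. Take the similar matrix $\Psi=\diag(y^{a_i})U_2U_1$.
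\end{proof}

\section{Arbitrarily large losses}\label{sec:all}

Our first main result determines when one regulator can cover every loss.

\begin{thm}\label{thm:threshold}
Under Assumption~\ref{asm:plant}, an unconditional regulator for signals of
degree $N$ exists
\begin{enumerate}
\item[(i)] for common losses, if and only if $N+1\le2m/p$;
\item[(ii)] for independent losses, if and only if $N+1\le\nui$.
\end{enumerate}
When one exists, it can be taken of the form \eqref{eq:arch} with a filter
satisfying \eqref{eq:blocking}.
\end{thm}

Necessity will follow from a lower bound on $GS$ that does not depend on the
order of the regulator. We need two preliminary facts. The first is a Schwarz
lemma for eigenvalues, in the spirit of \cite{ransford}. The square root in its
proof is the device used for scalar gain margins in \cite{tannenbaum,kt}.

\begin{lem}\label{lem:harnack}
Let $X(s)$ be a $k\times k$ matrix that is analytic in $\re s>0$ and has no
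eigenvalue in $(-\infty,0]$ there. If $\|X(R)\|\le2$ for some $R>0$, then for
$0<s\le R$ every eigenvalue of $X(s)$ has modulus at most $10k^2R^2/s^2$.
\end{lem}

\begin{proof}
The principal square root $X^{1/2}$ is analytic, and its eigenvalues have
positive real parts. Hence
\[
U=\re\tr X^{1/2},\qquad U_y=\re\tr\,(X^{1/2}-\mathrm iyI)^{-1}\quad(y\in\R)
\]
are positive harmonic functions. By Harnack's inequality in the half-plane, the
value of each at $s$ is at most $R/s$ times its value at $R$.

Let $a+\mathrm iy$ be an eigenvalue of $X^{1/2}(s)$, and put $b=\sqrt2\,kR/s$.
The eigenvalues of $X^{1/2}(R)$ have modulus at most $\sqrt2$, so
$a\le U(s)\le b$. If $|y|>2\sqrt2$, they lie at distance at least $|y|/2$ from
$\mathrm iy$, so $U_y(R)\le4\sqrt2\,k/y^2$. Then $1/a\le U_y(s)\le4b/y^2$,
which gives $y^2\le4b^2$. This inequality also holds when $|y|\le2\sqrt2$.
Therefore $a^2+y^2\le5b^2$, as claimed.
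\end{proof}

The second fact uses the familiar link between principal minors and cycles;
see \cite{rump} for related quantitative results.

\begin{lem}\label{lem:column}
For each $k$ there is $\gamma_k\in(0,1]$ with the following property. If all
principal minors of a real $k\times k$ matrix $Y$ have modulus at most $b$,
where $b\ge1$, then some column of $Y$ has norm at most $b/\gamma_k$.
\end{lem}

\begin{proof}
If a matrix has no zero column, its directed graph contains a cycle, possibly a
loop. The vertices of a shortest cycle span no other edge, so the corresponding
principal minor is nonzero. On the compact set of matrices with unit columns,
the largest modulus of a nonempty principal minor therefore has a minimum
$\gamma_k\in(0,1]$. If every column of $Y$ had norm greater than
$b/\gamma_k\ge1$, normalizing the columns would exhibit a principal minor of $Y$
of modulus greater than $b$.
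\end{proof}

We measure the bandwidth of a regulator through the bound
\begin{equation}\label{eq:budget}
\|(s+1)\,T\|_\infty\le\kappa .
\end{equation}
It says that $\|u\|_{L_2}^2+\|\dot u\|_{L_2}^2\le\kappa^2\|d\|_{L_2}^2$ in the
nominal loop. Every regulator satisfies it for some finite $\kappa$.

\begin{lem}\label{lem:lower}
For each $\kappa>0$ there are $c,\eps_0>0$, depending only on $G$ and $\kappa$,
with the following property. If $\eps\le\eps_0$ and a regulator satisfying
\eqref{eq:budget} tolerates $\cL(\eps)$, then
\[
\|G(s_\eps)S(s_\eps)\|\ge c\,s_\eps^{\nu^\star},\qquad
\text{where } s_\eps=9m\kappa\sqrt\eps .
\]
\end{lem}

\begin{proof}
Take $\eps_0\le1/2$ so small that $s_\eps\le2\kappa$ and the $p$ singular values
of $G(s_\eps)$ are bounded away from zero. Put
\[
Z=I-(1-\eps)T=\eps I+(1-\eps)S .
\]
An index set used as a subscript denotes a principal submatrix, and an empty
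determinant equals one.

We first bound eigenvalues. Let
$\emptyset\ne\cK\subseteq\cJ\subseteq\{1,\dots,m\}$. For common losses, allow
only $\cK=\cJ=\{1,\dots,m\}$. Given $t\ge0$, choose $\lambda_i=(t+\eps)/(t+1)$
on $\cK$, $\lambda_i=\eps$ on $\cJ\setminus\cK$, and $\lambda_i=1$ elsewhere.
This $\Lambda$ belongs to $\cL(\eps)$, and \eqref{eq:stab} becomes
\[
\det\big(Z_{\cJ}(s)+t\,\Pi\big)\ne0\qquad\text{for }\re s\ge0,
\]
where $\Pi$ is the coordinate projection onto $\cK$. In particular,
$X=(Z_{\cJ})^{-1}$ exists, and $\det(I+tX_{\cK})\ne0$ for $t\ge0$. Jacobi's
identity gives
\begin{equation}\label{eq:jacobi}
\det X_{\cK}=\det Z_{\cJ\setminus\cK}\,/\det Z_{\cJ}\ne0 .
\end{equation}
Thus $X_{\cK}$ has no eigenvalue in $(-\infty,0]$. By \eqref{eq:budget},
$\|T(2\kappa)\|\le1/2$, so $\|X_{\cK}(2\kappa)\|\le2$. From now on all matrices
are evaluated at $s_\eps$. Lemma~\ref{lem:harnack} with $R=2\kappa$ shows that
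\begin{equation}\label{eq:radius}
\text{every eigenvalue of $X_{\cK}$ has modulus at most }
\frac{40}{81\eps}<\frac1{2\eps}.
\end{equation}
Taking $\cK=\cJ$, every eigenvalue $\mu$ of $Z_{\cJ}$ has $|\mu|\ge2\eps$. The
corresponding eigenvalue $\mu'=(\mu-\eps)/(1-\eps)$ of $S_{\cJ}$ satisfies
\begin{equation}\label{eq:eig}
\eps\le|\mu|/2\le|\mu'|\le3|\mu| .
\end{equation}

Consider common losses. By \eqref{eq:eig}, $|\det S|\ge\eps^m$. The $p$ rows of
$(GG^\top)^{-1/2}G$ are orthonormal. Completing them to an orthogonal matrix
and applying Hadamard's inequality gives
\[
\eps^m\le|\det S|\le\|(GG^\top)^{-1/2}\|^p\,\|GS\|^p\,(1+\kappa)^{m-p}.
\]
Hence $\|GS\|$ is at least a constant times $\eps^{m/p}$, which is the claim.

Consider now independent losses, and put $k=\nui+1$. The greedy procedure of
Section~\ref{sec:problem} stops at a set $\cI$ whose complement $\cJ$ is
nonempty. For each $j\in\cJ$, choose a linear functional on Taylor series modulo
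$s^k$ that vanishes on $\cM_k(\cI)$ but not on $s^2g_j$. It can be written as
the map taking $g$ to the coefficient of $s^{k-1}$ in $\ell_j(s)g(s)$, for a
polynomial row vector $\ell_j$. Since it vanishes on all $s^lg_i$ with
$i\in\cI$,
\begin{equation}\label{eq:dual}
\ell_jg_i=O(s^{\nui+1})\ \ (i\in\cI),\qquad
s^2\ell_jg_j\ \text{vanishes to order at most }\nui .
\end{equation}
These finitely many vectors depend only on $G$.

Let $Y=\eps\,(S_{\cJ})^{-1}$. By \eqref{eq:jacobi}--\eqref{eq:eig}, for every
nonempty $\cK\subseteq\cJ$,
\[
|\det Y_{\cK}|=\eps^{|\cK|}\,\frac{|\det S_{\cJ\setminus\cK}|}{|\det S_{\cJ}|}
\le6^m\eps^{|\cK|}\,|\det X_{\cK}|\le6^m .
\]
By Lemma~\ref{lem:column}, some column $j\in\cJ$ of $Y$ is bounded by a constant
depending only on $m$. Extend this column by zeros to $v\in\R^m$. On $\cJ$, the
vector $Sv$ equals $\eps$ times the $j$th unit vector. Its entries $b_i$,
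$i\in\cI$, are bounded by $(1+\kappa)\|v\|$. Therefore
\[
\ell_j\,GSv=\frac{s_\eps^2\,\ell_jg_j}{81m^2\kappa^2}+\sum_{i\in\cI}b_i\,\ell_jg_i .
\]
By \eqref{eq:dual}, for small $\eps$ the first term has modulus at least a
constant times $s_\eps^{\nui}$, while the sum is at most a constant times
$s_\eps^{\nui+1}$. Since $\ell_j$ and $v$ are bounded, the claim follows after
decreasing $\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
An unconditional regulator satisfies the hypotheses of Lemma~\ref{lem:lower}
with one $\kappa$ and all small $\eps$. Hence
$\|G(s)S(s)\|\ge cs^{\nu^\star}$ for all small $s>0$, and \eqref{eq:reg} forces
$\nu\le\nu^\star$.

Conversely, let $\nu\le\nu^\star$. We apply Lemma~\ref{lem:design} with
$\sigma=\sigma_0$ and $\theta=z^2$, for which it suffices to find an admissible
$\Theta$ with $G\Theta=O(s^\nu)$. For independent losses, take
$\Theta_{\mathrm{ind}}$ and use \eqref{eq:Thetai}. For common losses,
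$p\nu\le2m$ allows us to choose integers $a_1,\dots,a_p\ge\nu$ with sum $2m$.
Apply Lemma~\ref{lem:spread} with $\ell=2$ and $a_i=0$ for $i>p$, and set
$\Theta=V\Psi(z)V^{-1}$. The first $p$ rows of $\Psi(z)$ are $O(s^\nu)$. So are
the last $m-p$ columns of $GV$, by \eqref{eq:V}. Hence $G\Theta=O(s^\nu)$.
\end{proof}

\begin{rem}[Role of the state and of the model]\label{rem:model}
Both are needed to go beyond $N=1$, even for common losses. By \eqref{eq:eig},
every eigenvalue of the sensitivity of an unconditional regulator has modulus
at least $cs^2$ for small $s>0$. If only $e$ is measured, $T$ has rank at most
$p$, so $m-p$ of these eigenvalues equal one. Then $|\det S|\ge c^ps^{2p}$,
whereas \eqref{eq:reg} gives $\det S=O(s^{p\nu})$. Thus $N\le1$.

Suppose instead that the regulator stays unconditional when $B$ is replaced by
$B\Gamma$, for all $\Gamma$ near $I_m$. With $L=S^{-1}-I$, the new sensitivity
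is $(I+L\Gamma)^{-1}$, so $\tr(L\Gamma)=O(s^{-2})$ for each such $\Gamma$. These
$\Gamma$ span all matrices, so $S^{-1}=O(s^{-2})$. Then
$G=(GS)S^{-1}=O(s^{\nu-2})$, and again $N\le1$.
\end{rem}

\begin{rem}[Role of time invariance]
Periodic feedback is known to enlarge gain margins \cite{kpt}, and it evades
the threshold as well. Let $\dot x=-x+\lambda u+d$ and $e=x$, with $d$ a
polynomial of degree $N$. On $[k,k+1)$ apply a polynomial input $\pi_k$,
starting from $\pi_0=0$. The measurements on this interval determine the
polynomial $f_k=\dot x+x=\lambda\pi_k+d$. The usual learning update
$\pi_{k+1}=\pi_k-f_k$ gives $f_k=(1-\lambda)^kd$. Hence $e\to0$ for all
$\lambda\in(0,1]$, whatever the degree.
\end{rem}

\section{Losses with a known bound}\label{sec:cost}

Above the threshold, the regulator must depend on the smallest effectiveness
$\eps$ to be tolerated. We now find what this costs. Let $h(t)\in\R^{p\times m}$
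be the inverse Laplace transform of $GS/s^\nu$. Its $j$th column is the error of
the healthy loop, started at rest, under the disturbance $t^N/N!$ at input $j$.
It is also the error caused by a unit jump in the $N$th derivative of a
piecewise-polynomial disturbance at that input. Define
\[
J=\int_0^\infty\|h(t)\|\,dt .
\]
Let $J^\star(\eps,\kappa)$ be the infimum of $J$ over all regulators that
tolerate $\cL(\eps)$ and satisfy \eqref{eq:budget}. The bound \eqref{eq:budget}
prevents $J$ from being reduced simply by speeding up the loop.

\begin{thm}\label{thm:cost}
Let Assumption~\ref{asm:plant} hold, consider either class of losses, and let
$N+1>\nu^\star$. There is $\kappa_0$, depending only on $G$ and $N$, such that
for each $\kappa\ge\kappa_0$ there are $c_1,c_2,\eps_0>0$ with
\[
c_1\,\eps^{-(N+1-\nu^\star)/2}\le J^\star(\eps,\kappa)\le
c_2\,\eps^{-(N+1-\nu^\star)/2},\qquad 0<\eps\le\eps_0 .
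\]
The lower bound holds for every $\kappa>0$. The upper bound is attained by a
regulator \eqref{eq:arch} in which only the filter depends on $\eps$.
\end{thm}

\begin{proof}
For $s>0$ we have
$J\ge\|\int_0^\infty e^{-st}h(t)\,dt\|=\|G(s)S(s)\|/s^\nu$. Taking $s=s_\eps$
and using Lemma~\ref{lem:lower} gives the lower bound.

For the upper bound, let $\eps\le1/2$ and choose $\delta=2^{-n_\delta}$, with
$n_\delta$ an integer, such that $\eps/16<\delta^2\le\eps/4$. The symbols
$\lesssim$ and $\asymp$ denote one- and two-sided bounds whose constants depend
only on $G$ and $N$. We use the fixed functions
\[
\varphi(s)=\frac{1+z^\nu}{1-z^\nu},\qquad
f(s)=\Big(\frac{s+2^{-2/p}}{s+1}\Big)^{p}\Big(\frac{s+1}{s+1/2}\Big)^{2}
\]
and the regions
\[
\Omega_\delta=\{s:\ \re s\ge-\alpha(\delta+|\im s|)\}=\delta\,\Omega_1\subseteq\Omega_1 .
\]
In $\re s\ge0$ we have $|z|<1$, so $\varphi$ is finite there and
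$\re\varphi>0$. At infinity, $\varphi(s)\sim2s/\nu$. We can therefore fix
$\alpha\in(0,1/4]$ so small that $\Omega_1$ contains no pole of $G$ and no zero
or pole of $\varphi$ or $f$, and that on $\Omega_1$
\begin{equation}\label{eq:phi}
|\varphi(s)|\asymp1+|s|,\qquad|\arg\varphi(s)|\le3\pi/4 .
\end{equation}
All estimates below are for $s\in\Omega_\delta$. They are expressed through
\[
q=\frac{|s|}{\delta+|s|}\le1,\qquad r=\frac{\delta+|s|}{1+|s|}\le1,
\qquad\text{for which }|z|\asymp qr .
\]
Note that a fixed proper rational function that is $O(s^k)$ and has no pole in
$\Omega_1$ is bounded there by a multiple of $|z|^k$.

We first construct the scalar function. Put
\[
\phi(s)=\delta\,\varphi(s/\delta),\qquad
\eps'=\sigma_0(\delta)\le3\delta^2<\eps,\qquad
\sigma(s)=\frac{\sigma_0(\phi(s))-\eps'}{1-\eps'} .
\]
Since $\phi$ maps $\re s\ge0$ into the right half-plane, $\sigma$ is stable.
For $\lambda\in[\eps,1]$,
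\[
\lambda+(1-\lambda)\sigma=\lambda'+(1-\lambda')\sigma_0(\phi),\qquad
\lambda'=\frac{\lambda-\eps'}{1-\eps'}\in(0,1],
\]
so \eqref{eq:scalar} holds. From \eqref{eq:phi} and the identity
$\varphi-1=z^\nu(\varphi+1)$ we get
\[
|\phi|\asymp\delta+|s|,\qquad|\phi-\delta|\lesssim(\delta+|s|)\,q^\nu .
\]
The segment from $\delta$ to $\phi$ lies in the sector $|\arg y|\le3\pi/4$,
where $|1+y|\asymp1+|y|$. By \eqref{eq:sigma0}, therefore,
$|1-\sigma|\lesssim(1+|s|)^{-2}$, and integrating $\sigma_0'$ along the segment
gives $|\sigma|\lesssim(\delta+|s|)^2q^\nu$. Using the latter bound for
$|s|\le1$ and the former for $|s|\ge1$, we obtain
\begin{equation}\label{eq:sigma}
|\sigma|\lesssim q^\nu r^2,\qquad|1-\sigma|\lesssim(1+|s|)^{-2}.
\end{equation}

Next we construct an admissible pair such that
\begin{equation}\label{eq:goal}
|\theta|+\|\Theta\|+|\sigma/\theta|\lesssim1,\qquad
\|(\sigma/\theta)\,G\Theta\|\lesssim q^\nu r^{\nu^\star}.
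\end{equation}
For independent losses, take $(z^2,\Theta_{\mathrm{ind}})$. Then
$|\sigma/\theta|\lesssim q^{\nu-2}$ by \eqref{eq:sigma}, and
$\|G\Theta\|\lesssim(qr)^{\nui}$ by \eqref{eq:Thetai}. Since $\nu>\nui\ge2$,
\eqref{eq:goal} follows.

For common losses, $\nuc$ need not be an integer. We imitate a fractional power
by geometrically spaced poles and zeros, as in \cite{oustaloup}. Let
\[
\rho(s)=\prod_{k=0}^{n_\delta-1}\frac{s+2^{-k-2/p}}{s+2^{-k}},
\qquad\text{so that}\qquad
\rho(s)^p=\Big(\frac{s+\delta}{s+1}\Big)^2\prod_{k=0}^{n_\delta-1}f(2^ks).
\]
Since $f(0)=f(\infty)=1$, we have $|\log|f(y)||\lesssim\min(|y|,1/|y|)$ on
$\Omega_1$. All the points $2^ks$ lie in $\Omega_1$, and the sum of these bounds
over $k$ is bounded independently of $s$ and $\delta$. Hence
$|\rho|\asymp r^{2/p}$. Apply Lemma~\ref{lem:spread} with $\ell=p$,
$a_1=\dots=a_p=m$, and $a_i=0$ for $i>p$. The pair
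\[
\theta=\rho^p,\qquad\Theta=V\,\Psi(\rho)\,V^{-1}
\]
is admissible and uniformly bounded. By \eqref{eq:sigma},
$|\sigma/\theta|\lesssim q^\nu$. By \eqref{eq:V} and $\nu>2m/p$,
\[
\|G\Theta\|\lesssim|\rho|^m+|z|^\nu\lesssim r^{2m/p}.
\]
This proves \eqref{eq:goal} for common losses.

Finally, define $S$ by \eqref{eq:S}. By \eqref{eq:sigma} and \eqref{eq:goal},
Lemma~\ref{lem:design} applies and gives a regulator that tolerates $\cL(\eps)$.
Since $|\beta|\lesssim(1+|s|)^{-2}$, the same bounds give
$\|T\|\lesssim(1+|s|)^{-2}$. Thus \eqref{eq:budget} holds with a constant
$\kappa_0$ independent of $\eps$. Since $|1-\beta|\lesssim(qr)^\nu$, they also
give $\|GS\|\lesssim q^\nu r^{\nu^\star}$, and so
\[
\|G(s)S(s)/s^\nu\|\lesssim(\delta+|s|)^{\nu^\star-\nu}\qquad\text{on }\Omega_\delta .
\]
Move the Laplace inversion contour for $h$ to $\partial\Omega_\delta$, where
$\re s=-\alpha(\delta+|\im s|)$, and integrate over $t$ first. This yields
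\[
J\le\frac1{2\pi}\int_{\partial\Omega_\delta}
\frac{\|G(s)S(s)/s^\nu\|}{|\re s|}\,|ds|
\lesssim\int_0^\infty(\delta+\omega)^{\nu^\star-\nu-1}d\omega
\lesssim\delta^{\nu^\star-\nu}.
\]
As $\delta\asymp\sqrt\eps$, this is the upper bound.
\end{proof}

\begin{rem}[Peaking]
The error is large in amplitude as well when $N>\nu^\star$. Indeed,
$\sup_t\|h(t)\|\ge\|G(s)S(s)\|/s^{N}$ for all $s>0$. For fixed $\kappa$,
Lemma~\ref{lem:lower} therefore forces a peak of at least a constant times
$\eps^{-(N-\nu^\star)/2}$.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Scalar plant}

The first example of \cite{cm} has $G(s)=1/(s+1)$ and uses the filter
$W=1-(s/(s+\omega_c))^\nu$. To isolate the effect of this filter, idealize the
unfiltered loop as infinitely fast, so that $T=W$. As $s$ ranges over
$\re s\ge0$, the quantity $y=s/(s+\omega_c)$ fills the disc $|y-1/2|\le1/2$,
except for $y=1$. For $N\ge2$, the equation $\lambda+(1-\lambda)y^\nu=0$ has a
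root there exactly when
\[
\frac{\lambda}{1-\lambda}\le\cos^\nu(\pi/\nu).
\]
Whatever the cutoff, this idealized loop fails at $\lambda=1/9$ for $N=2$ and
at $\lambda\approx0.39$ for $N=10$. The critical value tends to $1/2$ as $N$
grows.

The filters of Theorem~\ref{thm:cost} tolerate any prescribed loss below
$100\%$, for every $N$. Here $\nu^\star=2$, so the least cost is of order
$\eps^{-1}$ for $N=3$ and $\eps^{-9/2}$ for $N=10$.

\subsection{Multivariable examples}

The three-mass chain of \cite{cm} has $m=p=2$ and $N=3$. Both thresholds equal
two. No regulator is unconditional, and the least cost is of order $\eps^{-1}$.
Adding a force on the middle mass gives
\[
G(0)=\frac14\begin{bmatrix}2&4&2\\1&2&3\end{bmatrix},\qquad\nuc=3,\qquad\nui=2 .
\]
The third actuator lowers the cost to order $\eps^{-1/2}$ under a common loss.
Under independent losses the order remains $\eps^{-1}$.

Now take two unit masses. The first is attached to a wall and the second to the
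first, each by a unit spring and a unit damper. The regulated output is the
position of the first mass, and $u_1$ is an external force on that mass. Put
$\Delta(s)=s^4+3(s+1)s^2+(s+1)^2$. If $u_2$ is an external force on the second
mass, then
\[
G(s)=[\,s^2+s+1\quad s+1\,]/\Delta(s).
\]
Either actuator could regulate the output alone. Nevertheless $\nui=2$, so not
even quadratic signals can be regulated unconditionally under independent
losses.

If $u_2$ instead acts between the two masses, as in a proof-mass actuator, then
\[
G(s)=[\,s^2+s+1\quad -s^2\,]/\Delta(s).
\]
This actuator has no static effect on the output, and $\nui=4$. The matrix
\[
S(s)=\frac1{(s+1)^3}\begin{bmatrix}s^2(s+3)&0\\4s+3&s^2(s+3)\end{bmatrix}
\]
satisfies
\[
GS=\frac{s^4\,[\,s+4\quad -(s+3)\,]}{(s+1)^3\Delta(s)},\qquad
\det\big(\Lambda+(I-\Lambda)S\big)
=\prod_{i=1}^2\frac{s^3+3s^2+3\lambda_is+\lambda_i}{(s+1)^3}.
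\]
By Lemma~\ref{lem:realize}, one controller regulates all cubic signals for all
$\lambda_1,\lambda_2>0$.

\section{Conclusions}\label{sec:conclusions}

For plants satisfying Assumption~\ref{asm:plant}, with measured state and error,
we determined the polynomial degrees that one LTI regulator can handle under all
common or all independent losses of actuator effectiveness. For higher degrees
and a fixed, sufficiently large bandwidth bound, we determined the order of the
least integrated error transient as the tolerated loss approaches $100\%$. With
the blocking conditions \eqref{eq:blocking}, the architecture of Cichella and
Marconi attains both limits, so no other LTI architecture improves on its
thresholds or exponents.

The constants in Theorem~\ref{thm:cost} are not optimized, and their sharp
dependence on $N$ and $\kappa$ is open. So are the thresholds for actuators that
degrade in groups and for plants with poles on the imaginary axis.

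\end{document}
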